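\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathrm W}
\newcommand{\Thr}{\mathrm{Th}}
\newcommand{\LTh}{\mathrm{LTh}}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newcommand{\Pos}[1]{\textsc{$#1$-Layer ReLU Positivity}}
\DeclareMathOperator{\dist}{dist}

\title{Parameterized Completeness of Neural Network Verification\\and Zonotope Containment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Deciding whether a ReLU network takes a positive value is a basic verification task. Froese, Grillo, Hertrich, and Stargalla proved that it is $\W[\ell-1]$-hard for $\ell$ layers when parameterized by the input dimension $d$. For $\ell\ge3$, no upper bound better than XP was known.

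We strengthen their theorem at every depth and prove upper bounds that match for unary weights. With unary weights, $\ell$-layer positivity is equivalent under parameterized reductions to satisfiability of depth-$\ell$ threshold circuits of size $s$ with $k\log s$ inputs. If, in addition, each first-layer neuron reads at most three inputs, the problem is complete for the level $\Thr[\ell-1]\supseteq\W[\ell-1]$ of the threshold hierarchy. With arbitrary rational weights, it lies in $\Thr[2\ell]\subseteq\W[\mathrm{SAT}]\subseteq\W[\mathrm P]$, which answers two questions of Froese et al. The results carry over to surjectivity and zonotope non-containment. We also obtain a completeness theorem for the parameter $\ell+d$, with no restriction on the weights.
\end{abstract}

\section{Introduction}

Before a network with rectified linear units (ReLUs) is trusted with a critical task, one would like a proof that its outputs stay in a prescribed range. The simplest question of this kind is \emph{positivity}: does the function $f\colon\R^d\to\R$ computed by the network take a positive value? This is NP-complete already with one hidden layer, where it amounts to deciding that one zonotope is not contained in another \cite{FGS25}.

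If both $d$ and the number $\ell$ of layers are fixed, one can inspect all linear regions of $f$ in polynomial time. Whether $d$ can be removed from the exponent was asked in \cite{FGHS25}. Froese, Grillo, Hertrich, and Stargalla \cite[Theorems 5.3 and 5.4]{FGHS26} gave a negative answer: for every $\ell\ge2$, positivity is $\W[\ell-1]$-hard with respect to $d$, even without biases. They also derived lower bounds from the Exponential Time Hypothesis. Subexponential algorithms for 3-SAT have since been reported (see \cite{Mol26}), which makes it more important to find the right parameterized class for the problem.

The known upper bounds are far from the hardness result: $\W[\mathrm P]$ for $\ell=2$, and XP for $\ell\ge3$. Froese et al.\ therefore ask whether the 3-layer problem is in $\W[\mathrm P]$, whether the 2-layer problem is in some level of the threshold hierarchy, and whether the $\ell$-layer problem is $\W[\ell-1]$-complete.

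\subsection{Our Contributions}

We answer the first two questions affirmatively. We also show that a positive answer to the third would force classes defined by threshold circuits down into the W-hierarchy.

The class $\Thr[t]$ is defined like $\W[t]$, but with threshold gates. We write $\LTh[t]$ for the class of problems that reduce to satisfiability of depth-$t$ threshold circuits of size $s$ with $k\log s$ inputs, where $k$ is the parameter. We will see that
\begin{equation}\label{eq:chain}
\W[\ell-1]\subseteq\Thr[\ell-1]\subseteq\LTh[\ell]\subseteq\Thr[\ell]\subseteq\W[\mathrm{SAT}]\subseteq\W[\mathrm P].
\end{equation}
Table~\ref{tab:results} summarizes the results. All reductions are deterministic and many-one.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Networks & Parameter & Hardness in \cite{FGHS26} & This paper\\
\midrule
$\ell$ layers & $d$ & $\W[\ell-1]$ & $\LTh[\ell]$-hard, in $\Thr[2\ell]$\\
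$\ell$ layers, unary & $d$ & $\W[\ell-1]$ & $\LTh[\ell]$-complete\\
$\ell$ layers, unary, sparse & $d$ & $\W[\ell-1]$ & $\Thr[\ell-1]$-complete\\
any depth & $\ell+d$ & $\W[t]$ for all $t$ & $\Thr[*]$-complete\\
\bottomrule
\end{tabular}
\caption{Complexity of positivity. ``Sparse'' means that first-layer neurons read at most $q$ inputs, for any fixed $q\ge3$. In $\Thr[*]\subseteq\W[\mathrm P]$, the circuit depth is part of the parameter.}
\label{tab:results}
\end{table}

\paragraph{Network Verification.}
Our main result, Theorem~\ref{thm:main}, raises the hardness of $\ell$-layer positivity from $\W[\ell-1]$ to $\LTh[\ell]$, two steps up in \eqref{eq:chain}. For unary weights this is best possible, since the problem is then $\LTh[\ell]$-complete. The positivity instances built in \cite[Section 5]{FGHS26} are unary and sparse after scaling. For such networks we prove $\Thr[\ell-1]$-completeness. For arbitrary rational weights we prove containment in $\Thr[2\ell]$. Thus a problem reduces to positivity at some fixed depth if and only if it lies in the threshold hierarchy.

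To illustrate the gain, consider \textsc{Max Coverage}, which asks for $k$ sets covering a given number of elements. It is $\W[2]$-hard and in $\W[\mathrm P]$ \cite{BPS16}, and to our knowledge it is not known to lie in any $\W[t]$. It is a threshold of disjunctions, so it lies in $\Thr[2]$ and reduces to 3-layer positivity. As with the W-hierarchy itself, none of the inclusions in \eqref{eq:chain} is known to be strict.

\paragraph{Zonotope Containment.}
In Section~\ref{sec:zono}, we conclude that zonotope non-containment is $\LTh[2]$-hard and in $\Thr[4]$. It is $\LTh[2]$-complete for unary generators and $\W[1]$-complete for sparse unary generators.

\paragraph{Unbounded Depth.}
In Section~\ref{sec:deep}, we show that positivity with parameter $\ell+d$ is equivalent to weighted satisfiability of threshold circuits with weight plus depth as the parameter. Hardness holds even for $d=1$.

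\paragraph{Techniques.}
In \cite{FGHS26}, the first hidden layer of a deep network is spent on decoding the input. We let it evaluate a full layer of threshold gates instead. For this we write the Boolean inputs as digits in a base that depends only on $k$, and approximate each gate by a short trigonometric sum (Lemma~\ref{lem:ridge}). For the upper bound with rational weights, the obstacle is that every positive point may have too many bits to be guessed. We reconstruct one from a few neuron indices, using two threshold levels per layer.

\subsection{Further Related Work}

Recent work proves $\W[1]$-hardness for norm maximization over zonotopes \cite{Das26,DJ26} and studies surjectivity with several outputs \cite{Myr26}. W-hierarchies with majority gates were introduced by Fellows et al.\ \cite{FFHMR10}, and the classes $\Thr[t]$ by Paranhos, Silva, and Souza \cite{PSS24}. The parameterization behind $\LTh[t]$ is that of the M-hierarchy \cite[Chapter 16]{FG06}. Maass \cite{Maa97} simulated constant-depth piecewise polynomial networks on Boolean inputs by threshold circuits. Our setting adds a quantifier over real inputs and requires exact control of the depth.

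Several of our tools are borrowed. Lemmas~\ref{lem:heavy} and~\ref{lem:normal} are a version of the simulation of large weights by small ones \cite{GHR92,GK98,Hof96}; we include proofs because we need to absorb gates of bounded fan-in. Guessing carries and squaring is used by Abboud, Lewi, and Williams \cite{ALW14}, and Chinese remaindering is standard in circuit arithmetic \cite{BCH86}. Lemma~\ref{lem:ridge} is inspired by Riesz products for lacunary series \cite{Zyg59}. From \cite{FGHS26} we adapt homogenization, the encoding of indices by input coordinates, penalty functions, digit extraction, and the description of a cell by hyperplane indices.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\ind{P}\in\{0,1\}$ for the truth value of $P$. Logarithms are binary. The letter $\rho$ denotes a computable function that may change between occurrences. For an instance of length $N\ge2$ with parameter $k$, a quantity is \emph{fpt-bounded} if it is at most $\rho(k)N^c$, where $c$ depends only on numbers declared to be fixed.

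\paragraph{ReLU Networks.}
An $\ell$-layer network consists of rational matrices $W_1,\dots,W_\ell$ and bias vectors $b_1,\dots,b_\ell$. It applies the hidden layers $v\mapsto\max(0,W_rv+b_r)$ for $r<\ell$, followed by the scalar output layer $v\mapsto W_\ell v+b_\ell$. We always have $\ell\ge2$. A \emph{positive point} is an input with positive output. The network is \emph{unary} if its weights and biases are integers written in unary. It is \emph{$q$-sparse} if every row of $W_1$ has at most $q$ nonzero entries. We use three elementary facts.
\begin{itemize}
\item[(N1)] A value $v$ can be carried through a hidden layer as $\max(0,v)-\max(0,-v)$.
\item[(N2)] The number $\prod_r\sum_{i,j}|(W_r)_{ij}|$ bounds the Lipschitz constant with respect to $\|\cdot\|_1$.
\item[(N3)] A \emph{ridge function} is a map $x\mapsto g(a^\top x)$ with $a\in\Z^d$ and $g\colon\Z\to\mathbb Q$. On integer points with $|a^\top x|\le B$, it equals the 2-layer network
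\[
g(-B)+\sum_{j=-B}^{B-1}\bigl(g(j+1)-g(j)\bigr)\bigl(\max(0,a^\top x-j)-\max(0,a^\top x-j-1)\bigr).
\]
\end{itemize}

The homogenization in \cite[Lemma 5.2]{FGHS26} requires a symmetry of the network. A penalty term makes this unnecessary.

\begin{lemma}\label{lem:bias}
Given an $\ell$-layer network with $d$ inputs, one can compute in polynomial time an $\ell$-layer network with $d+1$ inputs, integer weights, and no biases, which has a positive point if and only if the given one does. Each row of its first layer is a multiple of a unit vector or of a row of $(W_1\,|\,b_1)$. If $\ell$ is fixed and the given weights and biases have a common denominator and numerators bounded by $B$, then the new weights are bounded by $(BN)^{O(1)}$.
\end{lemma}

\begin{proof}
Let the network compute $f$. Add an input $y$, carry $\max(0,y)$ and $\max(0,-y)$ through all hidden layers, and replace every bias $b$ by $by$. The resulting function satisfies $g(x,y)=yf(x/y)$ for $y>0$. Let $L$ be an integer Lipschitz bound for $g$ from (N2), and put $h(x,y)=g(x,y)-L\max(0,-y)$.

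Then $h(x,1)=f(x)$. Moreover, $h=g$ for $y\ge0$, and $h(x,y)\le g(x,0)$ for $y<0$. So if $h$ has a positive point, then $g$ has one with $y\ge0$, and by continuity one with $y>0$. Hence $f$ has a positive point. Finally, multiplying each matrix by a common denominator of its entries scales $h$ by a positive constant.
\end{proof}

\paragraph{Activation Patterns.}
Consider a network without biases. A \emph{pattern} $T$ assigns a bit $T^r_j$ to neuron $j$ of each hidden layer $r$. It determines row vectors
\begin{equation}\label{eq:rows}
a^1_j=(W_1)_j,\qquad a^{r+1}_j=\sum_i(W_{r+1})_{ji}\,T^r_i\,a^r_i .
\end{equation}
We write $a^\ell$ for the vector of the output neuron. A point $x$ \emph{fits} $T$ if $(2T^r_j-1)\,a^r_jx\ge0$ for all hidden neurons. In that case, induction on $r$ shows that $a^r_jx$ is the preactivation of neuron $j$ in layer $r$, so $f(x)=a^\ell x$. Every $x$ fits \emph{its own pattern}, defined layer by layer by $T^r_j=\ind{a^r_jx\ge0}$.

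\paragraph{Circuits.}
The nodes of a \emph{circuit} are Boolean inputs, \emph{small gates} (NOT, binary AND, binary OR), and \emph{threshold gates} $\ind{\Lambda\ge0}$. Here $\Lambda$ is a \emph{form}, that is, an affine combination of earlier nodes with integer coefficients. A form or threshold gate is \emph{light} if its coefficients are written in unary, and \emph{heavy} if they are written in binary.

The \emph{depth} of a circuit is the largest number of gates on a path. The \emph{weft} of a node is the largest number of threshold gates on a path ending in it, and the weft of a form is the largest weft of its nodes. A \emph{threshold circuit} is a circuit all of whose gates are light threshold gates. We use the following constructions.
\begin{itemize}
\item[(C1)] A product of constantly many forms becomes a form after expanding it and adding AND gates. This adds constant depth and no weft, and it preserves lightness.
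\item[(C2)] An integer-valued function $g$ of a light form $\Lambda$ with $|\Lambda|\le B$ equals the form $g(-B)+\sum_{j=-B+1}^{B}(g(j)-g(j-1))\ind{\Lambda-j\ge0}$. This adds one to the weft.
\item[(C3)] Equations $\Lambda_i=0$ with light forms $\Lambda_i$ are tested together by the single light gate $\ind{-\sum_i\Lambda_i^2\ge0}$.
\end{itemize}
For fixed $\ell$, the entries of $a^r_j$ in \eqref{eq:rows} are polynomials of constant degree in $T^1,\dots,T^{r-1}$. If these bits are given by forms, then so are the entries, by (C1).

\subsection{Problem Definitions}

\Pos{\ell} asks whether a given $\ell$-layer network has a positive point. \textsc{$\ell$-Layer ReLU Surjectivity} asks whether it attains every real value. \textsc{Zonotope Non-Containment} asks whether $Z(A)\not\subseteq Z(A')$, where $Z(A)\subset\R^d$ is the Minkowski sum of the segments from $0$ to the columns of $A$. The parameter is $d$ unless stated otherwise.

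We refer to \cite{FG06} for parameterized reductions and the W-classes. \emph{Weighted satisfiability} asks whether a circuit accepts an assignment with exactly $k$ ones. Each of the following classes consists of the problems with a parameterized reduction to the stated problem.
\begin{itemize}
\item $\Thr[t]$: weighted satisfiability with parameter $k$, for circuits without heavy gates, of weft at most $t$ and depth at most some constant.
\item $\Thr[*]$: weighted satisfiability of threshold circuits, with parameter $k$ plus depth.
\item $\LTh[t]$: ordinary satisfiability of threshold circuits of depth at most $t$, with $m$ inputs and encoding length $s$, with parameter $\lceil m/\log s\rceil$.
\end{itemize}
Small gates can copy and negate nodes, so unweighted threshold gates give the same class $\Thr[t]$. Large AND and OR gates are light gates, and light gates have efficiently constructible formulas of polynomial size. Hence $\W[t]\subseteq\Thr[t]\subseteq\W[\mathrm{SAT}]$ and $\Thr[t]\subseteq\Thr[*]\subseteq\W[\mathrm P]$.

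In a reduction to weighted satisfiability, we \emph{guess} an element of an fpt-bounded set $U$ as follows. We add an input $e_u$ for each $u\in U$, increase $k$ by one, and require the \emph{guess equation} $\sum_ue_u-1=0$. Any integer function $g$ of the guessed element is then the weft-0 form $\sum_ug(u)e_u$. For example, guessing the inputs of a threshold circuit in blocks of $\lceil\log s\rceil$ bits shows that $\LTh[t]\subseteq\Thr[t]$.

\section{Upper Bounds}

\begin{theorem}\label{thm:upper}
Fix $\ell\ge2$ and $q\ge1$. Then \Pos{\ell} is contained in
\begin{itemize}
\item[(a)] $\Thr[2\ell]$ for arbitrary networks,
\item[(b)] $\LTh[\ell]$ for unary networks,
\item[(c)] $\Thr[\ell-1]$ for $q$-sparse unary networks.
\end{itemize}
\end{theorem}

We prepare the proof with three lemmas on circuits. The first two show that heavy gates and small gates cost no extra levels, provided that the output gate is light.

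\begin{lemma}\label{lem:heavy}
Given a heavy form $\Lambda$ of encoding length $s$ and an integer $D\ge1$, one can compute in time polynomial in $s$ and $D$ a sum $S$ of terms $\ind{\Gamma=0}\ind{\Gamma'=0}$ such that $|\ind{\Lambda\ge0}-S/D|\le s^{O(1)}/D$. Here $\Gamma$ and $\Gamma'$ are light forms in the nodes of $\Lambda$.
\end{lemma}

\begin{proof}
Write $\Lambda+1=\sum_{i=1}^nw_iv_i$, where $v_1$ is the constant $1$ and $|w_i|<2^b$. Put $Z_j=\sum_i\lfloor w_i/2^j\rfloor v_i$ and $E_j=Z_{j-1}-2Z_j$. The coefficients of $E_j$ are $0$ or $1$. Thus $Z_j\ge1$ implies $Z_{j-1}\ge1$. Since $Z_0=\Lambda+1$ and $Z_b\le0$, we get
\[
\ind{\Lambda\ge0}=\sum_{j=1}^b\ind{Z_{j-1}\ge1}\ind{Z_j\le0}=\sum_{j=1}^b\sum_{(a,c)}\ind{Z_j=a}\ind{E_j=c},
\]
where $(a,c)$ ranges over the integer pairs with $-n\le a\le0\le c\le n$ and $2a+c\ge1$.

A nonzero value of $Z_j-a$ has at most $b+1+\log n$ prime divisors. Replace $\ind{Z_j=a}$ by the average of $\ind{Z_j\equiv a\pmod p}$ over the first $D$ primes $p$. The total error is at most $b(n+1)^2(b+1+\log n)/D$. Reducing the coefficients of $Z_j$ modulo $p$ gives a light form with values in $[0,np]$, so each congruence is a sum of at most $n+1$ equality tests on this form.
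\end{proof}

\begin{lemma}\label{lem:normal}
Fix $t,h\ge1$. Let $C$ be a circuit of depth at most $h$ whose output is a light gate of weft at most $t$. One can compute in polynomial time a threshold circuit of depth at most $t$ that computes the output of $C$ from the values of the weft-0 nodes of $C$.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=1$, the output gate itself suffices. Let $t\ge2$ and let the output be $\ind{\Lambda\ge0}$.

Tracing back through small gates, each node of $\Lambda$ is a Boolean function of at most $H=2^h$ inputs and threshold gates. Regard such an input $z$ as the gate $\ind{z-1\ge0}$. Then $\Lambda$ is a polynomial of degree at most $H$ in gates $\ind{\Lambda_i\ge0}$, where each $\Lambda_i$ has weft at most $t-2$. Its coefficients are polynomially bounded integers. Substitute the approximations from Lemma~\ref{lem:heavy}, with one common $D$. For a sufficiently large polynomial $D$, the result $\widetilde\Lambda$ satisfies $|\widetilde\Lambda-\Lambda|\le1/4$. So the output equals $\ind{2D^H\widetilde\Lambda+D^H\ge0}$.

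After expansion, $D^H\widetilde\Lambda$ is a combination, with polynomially bounded integer coefficients, of polynomially many products of at most $2H$ tests $\ind{\Gamma_i=0}$. Each $\Gamma_i$ is a light form of weft at most $t-2$ in the nodes of $C$. Choose a polynomially bounded integer $B$ exceeding all possible values of $|\Gamma_i|$, and let $\Gamma=\sum_iB^i\Gamma_i$. This form is light, and
\[
\prod_i\ind{\Gamma_i=0}=\ind{\Gamma=0}=\ind{\Gamma\ge0}-\ind{\Gamma-1\ge0}.
\]
By induction, both gates on the right have threshold circuits of depth at most $t-1$. One light gate on top of all these circuits computes the output.
\end{proof}

The third lemma will let us make the output gate light.

\begin{lemma}\label{lem:carry}
Let $Z$ be a form with at most $B\ge2$ terms, counting the constant, whose coefficients have absolute value less than $B^K$. There are forms $G_0,\dots,G_{K-1}$ in the same nodes, with coefficients of absolute value less than $B$, such that $Z\ge0$ if and only if there are integers $c_j,r_j$ with $c_0=0$, $c_K\ge0$, $0\le r_j<B$, and
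\begin{equation}\label{eq:carry}
G_j+c_j-Bc_{j+1}-r_j=0\qquad(0\le j<K).
\end{equation}
Every such solution has $|c_j|\le B$.
\end{lemma}

\begin{proof}
Write the absolute value of each coefficient in base $B$ and attach its sign to the digits. This gives $Z=\sum_jB^jG_j$ with $|G_j|\le B(B-1)$. Without the condition $c_K\ge0$, division with remainder yields exactly one solution of \eqref{eq:carry}, and $|c_j|\le B$ follows by induction. This solution satisfies $Z=c_KB^K+\sum_jr_jB^j$, where the last sum lies in $[0,B^K)$. Hence $Z\ge0$ if and only if $c_K\ge0$.
\end{proof}

For the rest of this section, Lemma~\ref{lem:bias} allows us to assume integer weights, no biases, and $d\ge2$. This keeps unary networks unary and increases $q$ by at most one.

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Suppose that $f$ has a positive point, and let $T$ be the pattern of this point. By homogeneity, the linear system ``$x$ fits $T$ and $a^\ell x\ge1$'' is feasible. Its coefficients are integers of absolute value at most $N^\ell$. Apply Cramer's rule to a minimal face and clear the denominator. This shows that $f$ has a positive point if and only if
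\begin{equation}\label{eq:short}
f(x)\ge1\quad\text{for some }x\in\Z^d\text{ with }\|x\|_\infty\le d!\,N^{\ell d}.
\end{equation}

Write $x_c=\sum_{i=0}^b2^iz_{c,i}-2^b$ with Boolean inputs $z_{c,i}$, where $b\le\rho(d)\log N$ is large enough to cover this range. Compute the pattern of $x$ by the heavy gates $T^r_j=\ind{a^r_jx\ge0}$. By (C1), $T^r_j$ has weft at most $r$. Thus $Z=a^\ell x-1=f(x)-1$ is a form of weft at most $\ell-1$. It has an fpt-bounded number of terms and coefficients bounded by $N^{\rho(d)}$.

Apply Lemma~\ref{lem:carry} with an fpt-bounded power of two $B\ge N$ and with $K\le\rho(d)$. Represent the unknowns in binary by new inputs, with ranges $r_j\in[0,B)$, $c_K\in[0,2B)$, and $c_j\in[-2B,2B)$ for $0<j<K$. By (C3), one light output gate of weft at most $\ell$ tests \eqref{eq:carry}. The circuit has constant depth and $\rho(d)\log N$ inputs, and it is satisfiable if and only if $f$ has a positive point.

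Wherever a small gate reads an input $z$, let it read $\ind{z-1\ge0}$ instead. The gates $T^1_j$ use no small gates, so all the weft bounds remain valid. Now the inputs are the only nodes of weft $0$, and Lemma~\ref{lem:normal} yields an equivalent threshold circuit of depth at most $\ell$ on the same inputs. After padding it to length at least $N$, its parameter is at most $\rho(d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(c)]
We save one level by guessing the pattern of the first layer. We may assume $d\ge q\ge2$. Assign each row $w$ of $W_1$ to a $q$-element set $S\subseteq[d]$ containing its support. Let $\mathcal V_S$ be the set of invertible integer $q\times q$ matrices $V$ with entries bounded by $q!N^q$ such that, for every $w$ assigned to $S$, the vector $w_SV$ is entrywise nonnegative or entrywise nonpositive. This set can be listed in polynomial time.

The cones $V\R^q_{\ge0}$ with $V\in\mathcal V_S$ cover $\R^q$. To see this, consider the arrangement of the coordinate hyperplanes and the hyperplanes orthogonal to the nonzero vectors $w_S$. Every point lies in a closed full-dimensional cell. The cell is a pointed cone, and Cramer's rule gives integer generators of its extreme rays with entries bounded by $q!N^q$. By Carath\'eodory's theorem, the point lies in the cone of $q$ linearly independent such generators.

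Guess a matrix $V_S\in\mathcal V_S$ for every $S$. Also guess $\rho(d)$ signed base-$N$ digits for each coordinate of $x$, enough to cover \eqref{eq:short}. If the $j$-th row $w$ is assigned to $S$, put $T^1_j=1$ if $w_SV_S\ge0$ and $T^1_j=0$ otherwise. This bit is a function of one guess, so it is a form of weft $0$. For $r\ge2$, the gate $T^r_j=\ind{a^r_jx\ge0}$ therefore has weft at most $r-1$. Consider the inequalities
\[
|\det V_S|\,V_S^{-1}x_S\ge0\quad\text{for all }S,\qquad a^\ell x-1\ge0 .
\]
The first group says that $x_S\in V_S\R^q_{\ge0}$. It can be satisfied for every $x$, and it implies that $x$ fits $T$. So some guess satisfies all inequalities if and only if $f$ has a positive point.

These are $q\binom dq+1$ inequalities on forms of weft at most $\ell-2$, with coefficients bounded by $N^{\rho(d)}$. Apply Lemma~\ref{lem:carry} to each of them as before, and guess the unknowns. There are $\rho(d)$ guesses in total. One light gate of weft at most $\ell-1$ tests all equations \eqref{eq:carry} and all guess equations. Lemma~\ref{lem:normal} removes the heavy gates.
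\end{proof}

For binary weights, we replace \eqref{eq:short} by a certificate made of indices. The \emph{cross product} of $d-1$ vectors in $\R^d$ is the vector of signed maximal minors. It is orthogonal to all of them, and it is nonzero if they are linearly independent. Let $\mathcal A_r$ be the list consisting of $0$, the signed unit vectors, and all $\pm a^{r'}_j$ with $r'\le r$. It depends only on $T^1,\dots,T^{r-1}$.

A \emph{certificate} specifies, for each $r\in[\ell-1]$, $d$ tuples of $d-1$ positions in $\mathcal A_r$. It also specifies one final tuple of $d-1$ positions in $\mathcal A_{\ell-1}$. It is checked as follows.
\begin{enumerate}
\item For $r=1,\dots,\ell-1$, let $x^r$ be the sum of the cross products of the $d$ tuples for layer $r$, and put $T^r_j=\ind{a^r_jx^r\ge0}$.
\item Let $x^\ell$ be the cross product of the final tuple. Accept if $x^\ell$ fits $T$ and $a^\ell x^\ell\ge1$.
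\end{enumerate}

\begin{lemma}\label{lem:cert}
The network has a positive point if and only if some certificate is accepted.
\end{lemma}

\begin{proof}
Acceptance implies $f(x^\ell)=a^\ell x^\ell\ge1$. Conversely, let $f(x^*)>0$. We choose the tuples so that $T$ becomes the pattern of $x^*$. Suppose that this holds for the layers before $r$, and consider the cone
\[
\mathcal C_r=\{x: ax\ge0\text{ for all }a\in\mathcal A_r\text{ with }ax^*\ge0\}.
\]
It contains $x^*$ and lies in an orthant, so it is pointed. By Carath\'eodory's theorem, $x^*=\sum_i\mu_iv_i$ with at most $d$ terms, where $\mu_i>0$ and each $v_i$ generates an extreme ray. Such a ray is orthogonal to $d-1$ linearly independent members of $\mathcal A_r$. Since the list is closed under negation, we can take $v_i$ to be a cross product of members of $\mathcal A_r$. Padding with zero tuples, we obtain $x^r=\sum_iv_i$.

Let $a\in\mathcal A_r$. If $ax^*\ge0$, then $ax^r\ge0$. If $ax^*<0$, then $av_i\le0$ for all $i$, with at least one strict inequality, so $ax^r<0$. Hence $T^r$ is correct.

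Finally, $a^\ell x^*>0$, so one of the vectors $v_i$ for $r=\ell-1$ satisfies $a^\ell v_i>0$. By integrality $a^\ell v_i\ge1$. This vector lies in $\mathcal C_{\ell-1}$ and hence fits $T$. We take it as $x^\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Guess a certificate. We build gates $T^r_j$ of weft at most $2r$ by induction on $r$. The entries of the vectors in $\mathcal A_r$ are forms of weft at most $2r-2$. By (C1), so are the entries of the vectors at the guessed positions.

Let $D=d-1$. A coordinate $x^r_c$ is a signed sum of $d!$ products of $D$ such forms. We cannot expand these products, because $D$ is not constant. Instead we use the polarization identity
\[
D!\,Y_1\cdots Y_D=\sum_{S\subseteq[D]}(-1)^{D-|S|}\Bigl(\sum_{i\in S}Y_i\Bigr)^D .
\]
It gives $D!\,x^r_c=\sum_{\nu=1}^J\varepsilon_\nu L_\nu^D$, where $J\le d!\,2^d$, $\varepsilon_\nu=\pm1$, and each $L_\nu$ is a heavy form of weft at most $2r-2$.

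Choose an fpt-bounded $b$ such that $|D!\,x^r_c|\le2^b$ for all certificates. Let $p$ range over the first $b$ primes, and let $M\ge2^b$ be their product. Let $E_p\in[0,M)$ be congruent to $1$ modulo $p$ and to $0$ modulo the other primes. Put
\[
\Xi=\sum_pE_p\sum_{\nu=1}^J\bigl(\varepsilon_\nu L_\nu^D\bmod p\bigr).
\]
Each residue is a function of the light form obtained by reducing the coefficients of $L_\nu$ modulo $p$. By (C2), $\Xi$ is a heavy form of weft at most $2r-1$. We have $\Xi\equiv D!\,x^r_c\pmod M$ and $0\le\Xi\le MJ\sum_pp$. Therefore $D!\,x^r_c=\Xi-\mu M$ for an integer $\mu$ with $|\mu|\le1+J\sum_pp$. Guess $\mu$ in this range, and define the form $\tilde x^r_c=\Xi-\mu M$. Having done this for all $c$, define $T^r_j=\ind{a^r_j\tilde x^r\ge0}$. This gate has weft at most $2r$.

Construct $\tilde x^\ell$ from the final tuple in the same way. Its coordinates have weft at most $2\ell-3$. The conditions that $\tilde x^\ell$ fits $T$ and that $a^\ell\tilde x^\ell\ge1$ are tested by heavy gates of weft at most $2\ell-1$. The output is the conjunction of these gates and a gate testing the guess equations. It is a light gate of weft at most $2\ell$.

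For an accepted certificate and the correct values of $\mu$, we have $\tilde x^r=D!\,x^r$ for all $r$, and the circuit accepts. Wrong values of $\mu$ do no harm: whenever the circuit accepts, $\tilde x^\ell$ fits $T$ and hence $f(\tilde x^\ell)\ge1$. The circuit has constant depth and fpt-bounded size, and it makes $O(\ell d^2)$ guesses. Lemma~\ref{lem:normal} completes the proof.
\end{proof}

\section{Reductions from Threshold Circuit Satisfiability}

We now prove the two hardness results.

\begin{proposition}\label{prop:th}
For every fixed $t\ge1$, \Pos{(t+1)} is $\Thr[t]$-hard, even for 3-sparse unary networks without biases.
\end{proposition}

\begin{proposition}\label{prop:lth}
For every fixed $\ell\ge2$, \Pos{\ell} is $\LTh[\ell]$-hard, even for unary networks without biases.
\end{proposition}

Both proofs design the first hidden layer and leave the remaining layers to the following lemma.

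\begin{lemma}\label{lem:sim}
Let $C$ be a threshold circuit of depth at most $t$ with $n$ inputs, in which the absolute coefficients of each gate sum to at most $s$. Let $Y=Y_1\times\dots\times Y_d$ for explicitly listed nonempty sets $Y_c\subset\Z$. Let $\kappa$ be a 2-layer network with nonnegative integer values on $Y$, and put $X=\{y\in Y:\kappa(y)=0\}$. Let $\gamma\colon X\to\{0,1\}^n$, and let $\psi_1,\dots,\psi_n$ be 2-layer networks with $|\psi_i-\gamma_i|\le1/(4s)$ on $X$.

From $C$, the $Y_c$, $\kappa$, and the $\psi_i$, one can compute in polynomial time a $(t+1)$-layer network $f$ such that the following are equivalent:
\begin{itemize}
\item $f$ has a positive point;
\item $f$ has a positive point in $Y$;
\item $C$ accepts $\gamma(y)$ for some $y\in X$.
\end{itemize}
Every first-layer neuron of $f$ belongs to $\kappa$, belongs to some $\psi_i$, or reads only one input.
\end{lemma}

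\begin{proof}
Use $\psi_i$ in place of the $i$-th input of $C$, and carry values forward by (N1). For a gate $\ind{\Lambda\ge0}$, let $\widetilde\Lambda$ be its form evaluated on the simulated values. Simulate a non-output gate at depth $r$ in hidden layer $r+1$ by
\[
\max(0,2\widetilde\Lambda+3/2)-\max(0,2\widetilde\Lambda+1/2).
\]
This is $1$ for $\widetilde\Lambda\ge-1/4$ and $0$ for $\widetilde\Lambda\le-3/4$. By induction, on $X$ we have $|\widetilde\Lambda-\Lambda|\le1/4$, and every non-output gate is simulated exactly. For the output gate, put $F=\widetilde\Lambda+1/2$. For $y\in X$, we get $F(y)>0$ if and only if $C$ accepts $\gamma(y)$.

Using (N2) and $F(0)$, compute an integer $U\ge\max_Y|F|$. Then $F'=F-U\kappa$ equals $F$ on $X$ and is nonpositive on $Y\setminus X$. Let $L$ be an integer Lipschitz bound for $F'$, and put
\[
f(x)=F'(x)-L\sum_{c=1}^d\dist(x_c,Y_c).
\]
Each distance is a univariate piecewise linear function with half-integer breakpoints, so it needs one hidden layer. If $y\in Y$ is nearest to $x$ in $\|\cdot\|_1$, then $f(x)\le F'(y)=f(y)$. The equivalences follow.
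\end{proof}

In both applications, $t$ is fixed, and the given numbers have fpt-bounded numerators over an fpt-bounded common denominator. By (N2), the same then holds for $f$. So Lemma~\ref{lem:bias} turns $f$ into a unary network without biases.

\begin{proof}[Proof of Proposition~\ref{prop:th}]
Take an instance of weighted satisfiability with weft at most $t$, constant depth, and no heavy gates. The output is a Boolean function of constantly many tests $\ind{\Lambda_i\ge0}$ on light forms of weft at most $t-1$; as before, an input counts as such a test. Only polynomially many tuples of values for these forms are possible. Guess a tuple that leads to acceptance (if there is none, we have a no-instance). Verify the values and the guess equation with one light gate by (C3). This gate has weft at most $t$.

Let $z_0,\dots,z_{n-1}$ and $k$ denote the inputs and the required weight after this step. Lemma~\ref{lem:normal} gives a threshold circuit $C$ of depth at most $t$ on the weft-0 nodes. Each of these nodes depends on at most $H$ of the $z_i$, for a constant $H$. It is therefore a multilinear polynomial of degree at most $H$ with bounded integer coefficients.

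The network has a coordinate $x_\sigma$ for each nonempty sequence $\sigma$ over $[k]$ of length at most $H$. Put $Y_\sigma=\{0,\dots,n^{|\sigma|}-1\}$ and
\[
\kappa(x)=\sum_{c=1}^{k-1}\max(0,x_c-x_{c+1}+1)+\sum_{1\le|\sigma|<H}\;\sum_{c=1}^k|x_{\sigma c}-nx_\sigma-x_c| .
\]
A point of $Y$ lies in $X$ exactly if $x_1<\dots<x_k$ and each $x_\sigma$ has the base-$n$ digits $x_{\sigma_1},x_{\sigma_2},\dots$. So $X$ corresponds to the assignments of weight $k$, by $z_i=\sum_c\ind{x_c=i}$. On $X$, a monomial of degree $1\le r\le H$ satisfies
\[
z_{i_1}\cdots z_{i_r}=\sum_{\sigma\in[k]^r}\ind{x_\sigma=i_1n^{r-1}+\dots+i_r}.
\]
By (N3), each input of $C$ is thus computed exactly on $X$ by a 2-layer network whose hidden neurons read one coordinate each. Apply Lemma~\ref{lem:sim}. Every first-layer neuron has at most three nonzero numbers among its weights and bias, so Lemma~\ref{lem:bias} produces a 3-sparse network. Its dimension is $O(k^H)$.
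\end{proof}

For $t=1$, the first two paragraphs reduce acceptance to the sign of one polynomial of constant degree with unary coefficients. After tabulating it, a random access machine can guess the $k$ true inputs and add up $k^{O(1)}$ coefficients. A parameterized problem is in $\W[1]$ if a nondeterministic random access machine solves it in fpt-bounded time, with fpt-bounded numbers and all guesses among its last $\rho(k)$ steps \cite{CFG05}. Hence $\Thr[1]=\W[1]$, as shown for majority gates in \cite{FFHMR10}.

For Proposition~\ref{prop:lth}, the first hidden layer must evaluate gates on $k\log s$ bits, although these bits are packed into only $\rho(k)$ real numbers.

\begin{lemma}\label{lem:ridge}
Let $s\ge6$, let $k\ge4$ be a power of two, and put
\[
\lambda=\lceil\log s\rceil,\quad m=k\lambda,\quad D=\lceil\lambda/\log k\rceil,\quad R=k^8,\quad d=\lceil m/D\rceil\le k\log k .
\]
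Encode $z=(z_0,\dots,z_{m-1})\in\{0,1\}^m$ by $x_c(z)=\sum_{i=0}^{D-1}R^iz_{cD+i}$ for $0\le c<d$, where missing bits are zero. Let $\Lambda$ be a form in $z$ whose absolute coefficients sum to at most $s$. In time polynomial in $k$ and $s$, one can compute a 2-layer network $\psi$ with
\[
|\psi(x(z))-\ind{\Lambda(z)\ge0}|\le\frac1{4s}\qquad\text{for all }z\in\{0,1\}^m .
\]
Its weights and biases have polynomially bounded numerators over a polynomially bounded common denominator that depends only on $k$ and $s$.
\end{lemma}

\begin{proof}
Note that $s\le k^D\le2ks$. In particular, $0\le x_c<R^D\le(2ks)^8$. Write $\chi(\tau)=\exp(2\pi\mathrm i\tau)$ and $y=\sum_iR^iz_i=\sum_cR^{cD}x_c$.

\textbf{Step 1: Fourier expansion.}
The form $\Lambda$ takes integer values in $[-s,s]$. Fourier inversion modulo $2s+1$ writes $\ind{\Lambda(z)\ge0}$ as a combination of $2s+1$ functions $\chi(\alpha^\top z)$ with $\alpha\in\mathbb Q^m$, with coefficients of modulus at most $1$.

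\textbf{Step 2: Passing from $z$ to $y$.}
Fix one such $\alpha$. For any real $\beta'$ and $\omega=\chi(\alpha_i-\beta')$, checking $z_i=0$ and $z_i=1$ shows that
\begin{equation}\label{eq:split}
\chi(\alpha_iz_i)=\frac{1+\omega}2\,\chi(\beta'z_i)+\frac{1-\omega}2\,\chi\bigl((\beta'+\tfrac12)z_i\bigr).
\end{equation}
For $u\in\{0,1\}^m$, put $\beta_m=0$ and proceed for $i=m-1,\dots,0$ as follows. Let $\beta'_i$ be the point of $(\beta_{i+1}+\Z)/R$ nearest to $\alpha_i$, taking the smaller one in a tie. Put $\beta_i=\beta'_i+u_i/2$ and $\omega_i=\chi(\alpha_i-\beta'_i)$. Finally, define
\[
\theta_u=\beta_0,\qquad \eta_u=\prod_{i=0}^{m-1}\frac{1+(-1)^{u_i}\omega_i}2 .
\]
Since $R$ is even, $R\beta_i\equiv\beta_{i+1}\pmod1$. Hence $R^i\theta_u\equiv\beta_i\pmod1$, and $\prod_i\chi(\beta_iz_i)=\chi(\theta_uy)$. The number $\beta'_i$ depends only on $u_{i+1},\dots,u_{m-1}$. We can therefore apply \eqref{eq:split} to the factors of $\chi(\alpha^\top z)$ in the order $i=m-1,\dots,0$, using $\beta'=\beta'_i$ in each branch. This gives the identity
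\[
\chi(\alpha^\top z)=\sum_{u\in\{0,1\}^m}\eta_u\,\chi(\theta_uy).
\]

\textbf{Step 3: Truncation.}
We have $|\alpha_i-\beta'_i|\le1/(2R)$, so $|1-\omega_i|/2\le\pi/(2R)\le2/R$. Thus $|\eta_u|\le(2/R)^{|u|}$, where $|u|$ is the number of ones in $u$. Keep only the terms with $|u|\le D$. Since $\mathrm em/D\le\mathrm ek\log k\le k^3$, their number is at most $(\mathrm em/D)^D\le k^{3D}\le(2ks)^3$. The discarded terms contribute at most
\[
\sum_{j>D}\binom mj\Bigl(\frac2R\Bigr)^j\le\sum_{j>D}\Bigl(\frac{2k^3}{k^8}\Bigr)^j\le\sum_{j>D}k^{-4j}\le k^{-4D}\le s^{-4}.
\]
Combining this with Step 1, we approximate $\ind{\Lambda\ge0}$ by a sum of at most $J=(2s+1)(2ks)^3$ terms $\eta\,\chi(\theta y)$ with $|\eta|\le1$. The error is at most $(2s+1)s^{-4}\le1/(12s)$.

\textbf{Step 4: Rounding.}
Let $M=100\,sJdR^D$. For a term $\eta\,\chi(\theta y)$, round the fractional part of $\theta R^{cD}$ down to a multiple $a_c/M$ of $1/M$. Since the $x_c$ are integers, replacing $\chi(\theta y)$ by $\chi(a^\top x/M)$ changes the term by at most $2\pi dR^D/M$. Over all terms, this adds an error of at most $1/(12s)$.

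Taking real parts does not increase the error. For each integer $v$ with $|v|\le dMR^D$, compute a multiple $g(v)$ of $1/M$ within $1/M$ of $\operatorname{Re}(\eta\,\chi(v/M))$. This adds an error of at most $J/M\le1/(12s)$. It takes polynomial time, because all phases are rationals of polynomial length and only inverse polynomial accuracy is needed. We are left with at most $J$ ridge functions $g(a^\top x)$, and (N3) turns their sum into $\psi$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lth}]
Let a threshold circuit of depth at most $\ell$ and length $s$ be given. By adding trivial gates, we may assume that its depth is exactly $\ell$ and that $s\ge6$. Let $k\ge4$ be the least power of two that is at least the parameter. Add unused inputs until there are $m=k\lceil\log s\rceil$ of them.

The encoding in Lemma~\ref{lem:ridge} is a bijection from $\{0,1\}^m$ to a product set $Y$, whose factors have at most $2^D\le2s$ elements each. Regard the inputs and the gates at depth one as the inputs of a circuit $C$ of depth $\ell-1$. Lemma~\ref{lem:ridge} approximates each of them on $Y$ within $1/(4s)$; for an input we use $z_i=\ind{z_i-1\ge0}$. Now Lemma~\ref{lem:sim} with $\kappa=0$, followed by Lemma~\ref{lem:bias}, gives an $\ell$-layer network of dimension at most $k\log k+1$. It has a positive point if and only if the given circuit is satisfiable.
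\end{proof}

\section{Completeness of Network Verification Problems}

Combining the two preceding sections gives our main result.

\begin{theorem}\label{thm:main}
Fix $\ell\ge2$ and $q\ge3$. With respect to $d$, both \Pos{\ell} and \textsc{$\ell$-Layer ReLU Surjectivity} are
\begin{itemize}
\item[(a)] $\LTh[\ell]$-hard and contained in $\Thr[2\ell]$ for arbitrary networks,
\item[(b)] $\LTh[\ell]$-complete for unary networks,
\item[(c)] $\Thr[\ell-1]$-complete for $q$-sparse unary networks.
\end{itemize}
All hardness results hold without biases.
\end{theorem}

\begin{proof}
For positivity, combine Theorem~\ref{thm:upper} with Propositions~\ref{prop:th} and~\ref{prop:lth}.

If $f$ has no biases, then $f(x)-\max(0,x')$, with a new input $x'$, is positively homogeneous and takes negative values. It is therefore surjective if and only if $f$ has a positive point. This transfers hardness. For containment, a network is surjective if and only if both $f_0$ and $-f_0$ have positive points, where $f_0$ arises by deleting all biases \cite[Lemma 14]{FGS25}. Run the constructions of Theorem~\ref{thm:upper} for $f_0$ and $-f_0$ on disjoint circuit inputs. Before applying Lemma~\ref{lem:normal}, let one output gate test both sets of conditions.
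\end{proof}

Parts (b) and (c) give $\Thr[\ell-1]\subseteq\LTh[\ell]$, the last missing inclusion in \eqref{eq:chain}. The theorem also shows what $\W[\ell-1]$-completeness would entail, and it gives a conditional depth separation of the kind discussed in \cite{FGHS26}.

\begin{corollary}\label{cor:consequences}
Fix $\ell\ge2$ and $q\ge3$.
\begin{itemize}
\item[(i)] If \Pos{\ell} is in $\W[\ell-1]$, then $\W[\ell-1]=\Thr[\ell-1]=\LTh[\ell]$. For unary networks, the converse holds as well.
\item[(ii)] For $q$-sparse unary networks, the problem is $\W[\ell-1]$-complete if and only if $\W[\ell-1]=\Thr[\ell-1]$. In particular, it is $\W[1]$-complete for $\ell=2$.
\item[(iii)] Unless $\Thr[2\ell+1]=\Thr[2\ell]$, \Pos{\ell} is not $\W[\mathrm{SAT}]$-hard, and $(2\ell+2)$-layer networks cannot be converted into equivalent $\ell$-layer networks in time $\rho(d)N^{O(1)}$.
\end{itemize}
\end{corollary}

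\begin{proof}
Parts (i) and (ii) follow from Theorem~\ref{thm:main}, \eqref{eq:chain}, and $\Thr[1]=\W[1]$. In (iii), either possibility would make a problem in $\Thr[2\ell]$ hard for $\Thr[2\ell+1]$.
\end{proof}

\section{Completeness of Zonotope Non-Containment}\label{sec:zono}

The case $\ell=2$ translates into geometry through the duality used in \cite{FGS25,FGHS26}.

\begin{theorem}
With respect to $d$, \textsc{Zonotope Non-Containment} is $\LTh[2]$-hard and contained in $\Thr[4]$. It is $\LTh[2]$-complete for integer generators written in unary. It is $\W[1]$-complete if, in addition, each generator has at most $q$ nonzero coordinates, for any fixed $q\ge3$.
\end{theorem}

\begin{proof}
A 2-layer network without biases computes $f(x)=\sum_ic_i\max(0,w_i^\top x)$. Let $A$ and $A'$ have the columns $|c_i|w_i$ with $c_i>0$ and $c_i<0$, respectively. Then $f$ is the support function of $Z(A)$ minus that of $Z(A')$. So $f$ has a positive point if and only if $Z(A)\not\subseteq Z(A')$. Every pair of generator matrices arises in this way, with $c_i=\pm1$. Both translations preserve sparsity and take polynomial time, also in unary. Now apply Theorem~\ref{thm:main} and $\Thr[1]=\W[1]$.
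\end{proof}

\section{Completeness for Unbounded Depth}\label{sec:deep}

When $\ell$ is part of the parameter, the factor two in Theorem~\ref{thm:main}(a) no longer matters. Containment in $\W[\mathrm P]$ was previously known for $d=1$ \cite[Theorem 3.6]{FGHS26}.

\begin{theorem}
Positivity of networks with rational weights is $\Thr[*]$-complete with respect to $\ell+d$, and hence contained in $\W[\mathrm P]$. It remains $\Thr[*]$-complete with respect to $\ell$ for every fixed $d\ge1$.
\end{theorem}

\begin{proof}
For containment, apply Lemma~\ref{lem:bias} and guess a certificate as in Lemma~\ref{lem:cert}. Compute the vectors $a^r_j$ by the recursion \eqref{eq:rows} and the cross products by the Leibniz formula. All integers have polynomially many bits. The check takes $O(\ell d)$ rounds, each consisting of an fpt-bounded number of parallel selections, comparisons, iterated additions, and multiplications of two integers. These operations have threshold circuits of constant depth that can be built in polynomial time \cite{CSV84}. We obtain a circuit of depth $O(\ell d)$ with $O(\ell d^2)$ guesses.

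For hardness, let $C$ be a threshold circuit of depth $h$ with $n$ inputs, and let $k$ be the required weight. Apply Lemma~\ref{lem:sim} directly to $C$, with the encoding from the proof of Proposition~\ref{prop:th} for $H=1$ and with binary weights. This gives a network $f$ with $k$ inputs and $h+1$ layers. In a yes-instance, $f$ has a positive point in $\{0,\dots,n-1\}^k$. In a no-instance, it has no positive point.

Now prepend the digit extraction of \cite[Theorem 9.1]{FGHS26}. The leading base-$n$ digit of an integer $0\le x<n^j$ is $\sum_{a=1}^{n-1}\ind{x\ge an^{j-1}}$, and on integers each summand is a difference of two ReLUs. Subtracting $n^{j-1}$ times this digit and repeating gives a network $\R\to\R^k$ with $k$ hidden layers whose image contains $\{0,\dots,n-1\}^k$. Its composition with $f$ has one input and $k+h+1$ layers, and it has a positive point exactly for yes-instances. Unused inputs give any larger $d$.
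\end{proof}

\section{Conclusion}

The hierarchy of ReLU positivity problems interleaves with the threshold hierarchy. We determined the exact class at every depth for unary weights, with dense or sparse first layers, and for arbitrary weights when the depth is a parameter.

Two questions remain. First, for binary weights and fixed $\ell$, we have not closed the gap between $\LTh[\ell]$ and $\Thr[2\ell]$. The factor two comes from computing determinants of long numbers in every layer. Second, Corollary~\ref{cor:consequences} ties $\W[\ell-1]$-completeness to equalities between circuit classes, but it does not decide them. Similarly, 2-layer positivity with unary weights is $\W[2]$-hard if and only if $\W[2]\subseteq\LTh[2]$. For unary networks, any further progress on these questions is therefore a result about the circuit classes themselves.

\end{document}
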